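# Compressed distributed adaptive filters without a delay line

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

To track a sparse system with $m$ taps, an adaptive filter ordinarily keeps its last $m$ inputs, even when its estimate is compressed. We construct a randomized compressed distributed filter that does without this delay line. Suppose that the inputs are bounded and jointly excite the $2s$-sparse directions over windows of $N$ samples, where $N$ is at least the network diameter. The filter then tracks an $s$-sparse parameter with lag $3N$. The memory of each sensor is $1+m/N$ times a factor polynomial in the sparsity, the number of input channels, the inverse excitation level, the inverse tolerance and logarithms. Without noise and parameter variation, the error vanishes exponentially. The inputs may be dependent and nonstationary, but must not react to the random choices currently in use, which is automatic for $N\ge m$. Reconstruction is exhaustive in general, and can be greedy under excitation of a higher order. For $N\ge Cs^2\log m$, every filter with this lag needs $\Omega(m/N)$ bits, so the trade-off is sharp up to logarithms for fixed $s$. Finally, for fixed $s$, a deterministic filter with bounded disturbance gain needs $\Omega(m)$ bits, whatever its lag.

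## 1. Introduction

In distributed adaptive filtering, a network of sensors tracks an unknown parameter from local measurements and messages between neighbors (Sayed, 2014). Building on Guo (1994), Xie and Guo (2018) proved the stability of the consensus normalized least mean squares (NLMS) algorithm under a cooperative information condition, without independence or stationarity. In applications such as multipath channel estimation, the parameter is an impulse response with a very large length $m$ and only $s$ nonzero taps. One would like the size of the filter, and the information it requires, to be governed by $s$.

One line of work adds a sparsity penalty to the recursion (Chen, Gu, & Hero, 2009; Lorenzo & Sayed, 2013). A second compresses the messages (Sayin & Kozat, 2014). Recently, Gan, Chen, and Wang (2026) proved tracking bounds for such a scheme with dependent regressors, under excitation of all directions. These filters have states of dimension at least $m$. Steinhardt and Duchi (2015) studied sparse regression with small memory, for independent samples whose regressors are presented in full.

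A third line uses compressive sensing to estimate a short image of the parameter (Hosseini & Shayesteh, 2012; Xu, de Lamare, & Poor, 2015). Xie and Guo (2020), the starting point of this paper, analyzed a compression-estimation-reconstruction algorithm with a fixed measurement matrix and dependent sparse regressors. Two difficulties remain. First, their error bound contains a term proportional to the size of the parameter, which persists without noise or parameter variation. Second, each sensor must hold the regressor in order to compress it. In channel estimation the regressor consists of the last $m$ inputs, so the sensor still stores $m$ numbers.

In this paper, we ask how small the *whole* filter can be for such delay-line regressors, which need not be sparse. The results are as follows.

1. For bounded inputs satisfying a sparse cooperative information condition, a filter of size about $1+m/N$ tracks with lag $3N$ (Theorem 1). For $N$ of order $m$, its size is polylogarithmic in $m$ when the sparsity, excitation level and tolerance are fixed. Its steady-state error bound does not involve the size of the parameter.
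2. For $N\ge Cs^2\log m$, the order $m/N$ cannot be improved (Theorem 2).
3. For fixed $s$, a deterministic filter with bounded disturbance gain needs order $m$ bits (Theorem 3). A measurement matrix fixed once for all signals therefore cannot remove the delay line.

The main tool is a linear sketch that estimates the correlation of two past data blocks at a lag chosen afterwards. It samples frequencies according to the power of the input, which is unknown in advance. We apply it to the input and to a residual that is never formed explicitly.

Several ingredients come from streaming algorithms. Crouch and McGregor (2011) used sketches of Fourier coefficients for periodicity and cyclic shifts; see also Andoni, Goldberger, McGregor, and Porat (2013). Isolating a frequency in a random arithmetic progression comes from sparse Fourier algorithms (Gilbert, Guha, Indyk, Muthukrishnan, & Strauss, 2002). The random threshold is a form of precision sampling (Andoni, Krauthgamer, & Onak, 2011). Sublinear methods are also known for finding the shift of a random code (Andoni, Hassanieh, Indyk, & Katabi, 2013), and for estimating a sparse channel with a designed probe (Zachariah, 2020). Here the filter does not choose the inputs, and the channel varies.

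Section 2 gives the model and the algorithms. Section 3 contains the main results and Section 4 gives examples. Section 5 concludes the paper. The sketch and the word length are analyzed in the Appendix.

## 2. Problem formulation

### 2.1. Data model

Consider $n$ sensors on a connected undirected graph of diameter $\Delta$. A message crosses one edge per time step. At time $k\ge0$, sensor $i$ receives an input $u_k^i\in[-1,1]^q$ and an output

$$
y_k^i=(\varphi_k^i)^T\theta_k+v_k^i+w_k^i,\qquad \varphi_k^i=\mathrm{col}\{u_k^i,\dots,u_{k-m+1}^i\}. \tag{1}
$$

Here $\theta_k\in\mathbb R^{qm}$ is $s$-sparse, and its support may change. The term $v_k^i$ is a zero-mean noise and $w_k^i$ is an arbitrary disturbance. One input channel may be a scaled copy of $y_{k-1}^i$, so ARX models with bounded signals are included.

The sensor sees $(u_k^i,y_k^i)$ once and is not given $\varphi_k^i$. Everything it retains counts as memory.

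### 2.2. Compressed adaptive filters

Fix an order $K\ge2s$, an excitation level $\lambda\in(0,1]$ and a tolerance $\varepsilon\in(0,1/2]$. With a sufficiently small absolute constant $c>0$, let

$$
\eta=c\varepsilon\lambda/K,\qquad J=\lceil1/\eta\rceil,\qquad N=JB\ge\Delta,\qquad M=N\lceil m/N\rceil, \tag{2}
$$

where $B$ is a positive integer. Starting from time $0$, divide time into *blocks* of length $B$, *windows* $W_t=[tN,(t+1)N)$ and *epochs* $[pM,(p+1)M)$.

**The sketch.** Choose a prime $P\in(2B,4B]$ and set

$$
\rho=\frac{\eta}{6\log(P/\eta)},\quad \tau^2=\frac B\rho,\quad h_0=\frac{\rho^3}{P},\quad L=\log\frac1{h_0},\quad R=\lceil4L\rceil+1 .
$$

For small $c$ we have $\log(P/\eta)\le L\le6\log(P/\eta)$, and hence $\rho L\le\eta$.

Write $e_P(x)=\exp(2\pi\sqrt{-1}\,x/P)$. For a block $f=(f_0,\dots,f_{B-1})$ extended by zeros, let $\hat f(\omega)=P^{-1/2}\sum_kf_ke_P(-\omega k)$ for $\omega\in\mathbb Z_P$. The correlation of two real blocks is

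$$
C_{f,g}(j)=\sum_kf_{k-j}g_k=\sum_\omega\overline{\hat f(\omega)}\,\hat g(\omega)e_P(\omega j),\qquad |j|<B. \tag{3}
$$

A *seed* consists of the following independent variables:

- $h$, with density $1/(Lh)$ on $[h_0,1]$;
- $U$, uniform on $[0,1)$;
- $A$, uniform on $\mathbb Z_P\setminus\{0\}$;
- $A',\kappa_0,\dots,\kappa_R$, uniform on $\mathbb Z_P$.

It defines the set $\mathcal B=\{Aj+A':0\le j<\lceil hP-U\rceil\}\subset\mathbb Z_P$. The sketch of $f$ consists of the counters

$$
F_l(f)=\sum_{\omega\in\mathcal B}e_P(\kappa_l\omega)\hat f(\omega)=P^{-1/2}\sum_kf_k\sum_{\omega\in\mathcal B}e_P(\omega(\kappa_l-k)),\qquad 0\le l\le R. \tag{4}
$$

The inner sum is geometric, so one sample updates one counter in $O(1)$ operations.

Given the sketches of $f$ and $g$, define for $\omega\in\mathcal B$

$$
Y_0(\omega)=\frac{e_P(-\kappa_0\omega)F_0(g)}{\tau\sqrt h},\qquad Y_l(\omega)=\frac{e_P(-\kappa_l\omega)F_l(f)}{\tau\sqrt h}\quad(1\le l\le R).
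$$

We *accept* $\omega$ if $|Y_1(\omega)|\ge1$ and $|Y_l(\omega)-Y_1(\omega)|\le1/4$ for $2\le l\le R$. Let $\hat\omega$ be the smallest accepted frequency. Put $\Psi(y)=4(1-|y|^{-2})^3/y$ for $|y|\ge1$, and $\Psi(y)=0$ otherwise. We estimate (3) by

$$
Z_{f,g}(j)=L\tau^2\,\mathrm{Re}\big[\Psi(Y_1(\hat\omega))\,Y_0(\hat\omega)\,e_P(\hat\omega j)\big], \tag{5}
$$

with $Z_{f,g}(j)=0$ if no frequency is accepted.

**The filter.** The filter consists of overlapping *runs*. Run $p\ge1$ reads data during $[(p-1)M,(p+1)M)$ and produces an $s$-sparse estimate $\vartheta_t$ for each window $W_t$ of epoch $p$. Its *reference* $\bar\theta_p$ is the last estimate of run $p-3$, and is zero for $p\le3$.

---

**Algorithm 1** Compression in run $p$

1. Draw $D_1D_2$ independent *trials*, where $D_1=\lceil32(L+\log(2nqm))\rceil$ and $D_2=\lceil L^3/\eta^3\rceil$. A trial is a seed together with an independent, uniformly chosen sensor. The trials are flooded through the network beforehand.
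2. For each trial, the chosen sensor $i$ sketches every block of each input channel. It also sketches every block in epoch $p$ of the residual $r_k^i=y_k^i-(\varphi_k^i)^T\bar\theta_p$.
3. The residual is sketched by linearity. The sample $y_k^i$ is entered at position $k$. When $u_k^i$ arrives, its contribution through each nonzero tap of $\bar\theta_p$, at lag $j$ say, is subtracted at position $k+j$ if that position lies in epoch $p$.
4. The counters of each completed block are flooded through the network.

---

Step 3 gives the exact sketch of the residual without storing any past input.

The normal equations of window $W_t$ involve

$$
G_t=\frac1{nN}\sum_{i=1}^n\sum_{k\in W_t}\varphi_k^i(\varphi_k^i)^T,\qquad b_t=\frac1{nN}\sum_{i=1}^n\sum_{k\in W_t}\varphi_k^ir_k^i. \tag{6}
$$

For one sensor and one input channel $u$, the sum $\sum_{k\in W_t}u_{k-j}r_k$ consists of at most $2J$ correlations (3). Indeed, each residual block $g$, when shifted, meets at most two input blocks $f$.

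For two channels $u,u'$, write $\sum_{k\in W_t}u_{k-j}u'_{k-j'}=\sum_{k\in W_t-j'}u_{k-j+j'}u'_k$ and keep only the whole blocks in $W_t-j'$. This changes the sum by at most $B$. What remains decomposes in the same way, with $u'$ in place of $r$.

Replacing each correlation by (5) and dividing by $N$, every trial yields a *trial value* for each entry of $G_t$ and $b_t$.

---

**Algorithm 2** Reconstruction for a window $W_t$ of epoch $p$

1. Split the trials into $D_1$ groups of size $D_2$. Define each entry of $\tilde b$, and of the symmetric matrix $\tilde G$, as the median of the group means of its trial values. Entries are computed when needed and are not stored. Let $\mathcal J(z)=z^T\tilde Gz-2\tilde b^Tz$.
2. Compute $z$ in one of two ways.
   - *Exhaustive:* minimize $\mathcal J(z)$ subject to $\bar\theta_p+z$ being $s$-sparse.
   - *Greedy:* start from $z=0$. Repeat $K-2s$ times: select a coordinate with the largest $|\partial_j\mathcal J(z)|$, and minimize $\mathcal J$ over all selected coordinates.
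3. If a required minimizer does not exist, or if $\|z\|>4\sqrt K\|\tilde b\|_\infty/\lambda$, set $z=0$.
4. Obtain $\vartheta_t$ by keeping the $s$ entries of $\bar\theta_p+z$ of largest magnitude.

---

Since $\Delta\le N$, all sensors have the counters one window after $W_t$ ends. With a common rule for ties, they compute the same $\vartheta_t$. Their estimate at time $k\in W_t$ is $\hat\theta_k=\vartheta_{t-2}$, or zero if this is not yet defined. Computing time is counted separately from the lag.

### 2.3. Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|X\|_{L_a}=(\mathbb E\|X\|^a)^{1/a}$. The letter $C$ denotes absolute constants that do not depend on $c$. The notation $\tilde O$ hides a fixed power of $\log(nqmN/\eta)$. For $q=1$, $\mathbf e_j$ is the unit vector of lag $j$.

Let $\mathcal F_k$ be generated by $\theta_j,u_j^i$ for $j\le k$, by $v_j^i,w_j^i$ for $j<k$, and by the trials of the runs $p$ with $(p+1)M\le k$. For a signal $w$, define

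$$
[w]_t=\Big(\frac1{nN}\sum_i\sum_{k\in W_t}(w_k^i)^2\Big)^{1/2}.
$$

The disturbance and the parameter variation are measured by

$$
\bar w=\sup_t\|[w]_t\|_{L_4},\qquad \gamma(T)=\sup_{|k-j|\le T}\|\theta_k-\theta_j\|_{L_4}.
$$

Note that $\gamma(aT)\le a\gamma(T)$ for positive integers $a$.

**Definition 1.** The window $W_t$ is *$(K,\lambda)$-exciting* if $x^TG_tx\ge\lambda\|x\|^2$ for all $K$-sparse $x$.

**Definition 2.** For $n=q=1$, a *filter with $\beta$ bits* has at most $2^\beta$ states. Its next state is any function of $k$, the present state and $(u_k,y_k)$. Its estimate $\hat\theta_k$ is any function of $k$ and the state before sample $k$ is read. In a *randomized* filter, these functions may also depend on a random string that is independent of the signals and is not counted as memory.

## 3. The main results

**Assumption 1** (*Sparse Cooperative Information Condition*). For every window $W_t$ of every epoch $p\ge1$,

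$$
\mathbb P\{W_t\text{ is not }(K,\lambda)\text{-exciting}\mid\mathcal F_{(p-1)M}\}\le\eta^4 .
$$

**Assumption 2.** Given $\mathcal F_k$, the noises $v_k^1,\dots,v_k^n$ are independent, and $\mathbb E[\exp(av_k^i)\mid\mathcal F_k]\le\exp(a^2\sigma^2/2)$ for all real $a$.

**Assumption 3.** The trials of run $p$ are independent of the collection formed by the earlier trials and all signals $u,\theta,v,w$ before time $(p+1)M$.

**Remark 1.** Assumption 1 allows every $G_t$ to be singular, and no single sensor has to be excited. Assumption 3 allows feedback from the outputs. It also allows feedback from the estimates of a run once that run has stopped reading. If $N\ge m$, a run has only one window, so every causal feedback from the estimates is allowed.

We first bound the error of one reconstruction. Whenever the greedy rule is used, we require

$$
K\ge2s+\frac{16s}{\lambda}\log\frac1\eta . \tag{7}
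$$

This holds for some $K=O\big((s/\lambda)\log(s/(\varepsilon\lambda))\big)$. For the exhaustive rule, $K=2s$ suffices.

**Lemma 1.** *Under Assumptions 1–3, every window $W_t$ of an epoch $p\ge1$ satisfies*

$$
\begin{aligned}
\|\vartheta_t-\theta_{tN}\|_{L_2}\le{}&\varepsilon\|\bar\theta_p-\theta_{(p-1)M}\|_{L_2}+\varepsilon\|\theta_{tN}-\theta_{(p-1)M}\|_{L_4}\\
&+C\Big[\frac\sigma\lambda\sqrt{\frac{K\log(2qm)}{nN}}+\varepsilon\sigma+\frac{\bar w}{\sqrt\lambda}+\sqrt{\frac s\lambda}\max_{k\in W_t}\|\theta_k-\theta_{tN}\|_{L_4}\Big].
\end{aligned}
$$

**Proof.** We omit the index $t$ from $G_t$, $b_t$ and $[\cdot]_t$. Put

$$
x=\theta_{tN}-\bar\theta_p,\qquad d_k^i=w_k^i+(\varphi_k^i)^T(\theta_k-\theta_{tN}).
$$

Then $x$ is $2s$-sparse and $r_k^i=(\varphi_k^i)^Tx+v_k^i+d_k^i$. Hence

$$
b=Gx+S_v+S_d,\qquad \|b\|_\infty\le[r]\le r_*:=\sqrt K\|x\|+[v]+[d],
$$

where $S_v$ and $S_d$ are defined like $b$, with $v$ and $d$ in place of $r$.

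*Step 1: accuracy of the sketches.* Condition on the collection in Assumption 3. The blocks are then fixed, and the trials are independent and identically distributed.

Let $r^i$ be the residual vector of sensor $i$ on $W_t$. In the decomposition of an entry of $b$, the quantities $\sqrt B\|g\|/N$ add up to at most $2\|r^i\|/\sqrt N$. Over the choice of the sensor, $\|r^i\|/\sqrt N$ has root mean square $[r]$ and maximum at most $\sqrt n[r]$. By Lemma A.1 and the Minkowski inequality, a trial value therefore has

- bias at most $C\eta[r]$;
- second moment at most $CL^3[r]^2/\eta$;
- absolute value at most $8e^L\sqrt n[r]$.

For an entry of $G$, the same bounds hold with $1$ in place of $[r]$. The discarded part adds at most $B/N\le\eta$ to the bias.

By the Chebyshev inequality, a group mean is within $C\eta[r]$, respectively $C\eta$, of its target with probability at least $3/4$. By the Hoeffding inequality, the median violates this bound with probability at most $e^{-D_1/8}$. There are at most $2(qm)^2$ entries, and $e^{-L}\le\eta$. Thus the event

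$$
\mathcal S=\{\|\tilde G-G\|_\infty\le C\eta,\ \ \|\tilde b-b\|_\infty\le C\eta[r]\} \tag{8}
$$

fails with conditional probability at most $\eta^2e^{-2L}/n$. On $\mathcal S$ we have $\|\tilde b\|_\infty\le Cr_*$, and in all cases $\|\tilde b\|_\infty\le8e^L\sqrt n\,r_*$.

*Step 2: the minimization.* Suppose that $\mathcal S$ holds and $W_t$ is exciting. For small $c$, every $K$-sparse $\xi$ satisfies

$$
\xi^T\tilde G\xi\ge\xi^TG\xi-C\eta K\|\xi\|^2\ge\tfrac12\xi^TG\xi\ge\tfrac\lambda2\|\xi\|^2. \tag{9}
$$

All required minimizers therefore exist. Under either rule, $z$ and $z-x$ are $K$-sparse and $\mathcal J(z)\le\mathcal J(0)=0$. By (9), this gives $\|z\|\le4\sqrt K\|\tilde b\|_\infty/\lambda$, so Step 3 of Algorithm 2 does not alter $z$. We claim that

$$
\mathcal J(z)-\mathcal J(x)\le C\eta^2Kr_*^2/\lambda. \tag{10}
$$

For the exhaustive rule, the left side is nonpositive. For the greedy rule we use the argument of Shalev-Shwartz, Srebro, and Zhang (2010). At an iterate $z$, the gradient vanishes on the selected coordinates, and $x-z$ has at most $2s$ other nonzero entries. Expanding $\mathcal J$ at $z$ and using (9) gives

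$$
\mathcal J(z)-\mathcal J(x)\le s\|\nabla\mathcal J(z)\|_\infty^2/\lambda .
$$

Since $\tilde G_{jj}\le2$, the next step lowers $\mathcal J$ by at least $\|\nabla\mathcal J(z)\|_\infty^2/8$. The positive part of the gap thus contracts by the factor $1-\lambda/(8s)$ at each step. The initial gap $-\mathcal J(x)$ is at most $2K\|\tilde b\|_\infty^2/\lambda$ by (9). Now (7) gives (10).

Let $\xi=z-x$ and $Q=(\xi^TG\xi)^{1/2}$. We have

$$
\mathcal J(z)-\mathcal J(x)=\xi^T\tilde G\xi+2\xi^T\big[(\tilde G-G)x-(\tilde b-b)-S_v-S_d\big].
$$

Moreover, $\|\xi\|_1\le\sqrt{K/\lambda}\,Q$ and $|\xi^TS_d|\le Q[d]$. By (8)–(10),

$$
\tfrac12Q^2\le2Q\Big[\sqrt{K/\lambda}\,(C\eta r_*+\|S_v\|_\infty)+[d]\Big]+C\eta^2Kr_*^2/\lambda .
$$

Solving for $Q$ and using $\|\xi\|\le Q/\sqrt\lambda$, we obtain

$$
\|\xi\|\le C\Big[\frac{\sqrt K}\lambda(\eta r_*+\|S_v\|_\infty)+\frac{[d]}{\sqrt\lambda}\Big]. \tag{11}
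$$

*Step 3: the remaining events.* In all cases, Algorithm 2 ensures $\|\xi\|\le\|x\|+4\sqrt K\|\tilde b\|_\infty/\lambda$. Write $x=x_0+x_1$, where $x_0=\theta_{(p-1)M}-\bar\theta_p$ is $\mathcal F_{(p-1)M}$-measurable. Put

$$
V=\sqrt K(\|x_0\|_{L_2}+\|x_1\|_{L_4})+\|[v]\|_{L_4}+\|[d]\|_{L_4},
$$

so that $\|r_*\|_{L_2}\le V$. By Step 1, the complement of $\mathcal S$ contributes at most $C\eta\sqrt K\,V/\lambda$ to $\|\xi\|_{L_2}$.

Let $\mathcal N$ be the event that $W_t$ is not exciting. On $\mathcal S\cap\mathcal N$ we have $\|\xi\|\le C\sqrt K\,r_*/\lambda$. Use Assumption 1 conditionally for $x_0$, and with the Hölder inequality for the other terms. This gives $\|1_{\mathcal N}r_*\|_{L_2}\le\eta V$. Together with (11),

$$
\|\xi\|_{L_2}\le C\Big[\frac{\sqrt K}\lambda\Big(\eta V+\big\|\|S_v\|_\infty\big\|_{L_2}\Big)+\frac{\|[d]\|_{L_4}}{\sqrt\lambda}\Big].
$$

By Assumption 2, each entry of $S_v$ is sub-Gaussian with variance parameter $\sigma^2/(nN)$. Hence $\mathbb E\|S_v\|_\infty^2\le C\sigma^2\log(2qm)/(nN)$. We also have

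$$
\|[v]\|_{L_4}\le C\sigma,\qquad \|[d]\|_{L_4}\le\bar w+\sqrt{2s}\max_{k\in W_t}\|\theta_k-\theta_{tN}\|_{L_4}.
$$

Finally, $\vartheta_t$ is a nearest $s$-sparse vector to $\bar\theta_p+z$, so $\|\vartheta_t-\theta_{tN}\|\le2\|\xi\|$. Since $\eta K/\lambda=c\varepsilon$, the lemma follows for small $c$. ∎

**Theorem 1.** *Consider the model (1) and Algorithms 1 and 2 with the parameters (2), subject to (7) for the greedy rule. Let Assumptions 1–3 hold.*

*(i) For all $k\ge3M$,*

$$
\|\hat\theta_k-\theta_k\|_{L_2}\le\varepsilon^{\lfloor k/(3M)\rfloor}\|\theta_0\|_{L_2}+C\,\Xi, \tag{12}
$$

*where*

$$
\Xi=\frac\sigma\lambda\sqrt{\frac{K\log(2qm)}{nN}}+\frac{\bar w+\sqrt s\,\gamma(N)}{\sqrt\lambda}+\varepsilon\big(\sigma+\gamma(M)\big).
$$

*(ii) Suppose that $v=w=0$, and that the parameter is deterministic and constant except for one jump of norm $\Gamma$ at time $T$. Then for all $k\ge\max\{3M,T+3N\}$,*

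$$
\|\hat\theta_k-\theta_k\|_{L_2}\le\varepsilon^{\lfloor k/(3M)\rfloor}\|\theta_0\|+C\varepsilon\sqrt{s/\lambda}\;\Gamma .
$$

*(iii) Each sensor stores*

$$
\tilde O\Big(q\Big(1+\frac mN\Big)\Big(\frac K{\varepsilon\lambda}\Big)^4\Big) \tag{13}
$$

*numbers, including the seeds and the workspace for reconstruction. Each link carries $\tilde O(q\eta^{-4})$ numbers per window. With the greedy rule, the average number of operations per sample at each sensor is at most $K^2$ times (13).*

**Proof.** (i) Let $\alpha_p$ be the maximum of $\|\vartheta_t-\theta_{tN}\|_{L_2}$ over the windows of epoch $p\ge1$. Put $\alpha_p=\|\theta_0\|_{L_2}$ for $p\le0$. By the choice of the reference,

$$
\|\bar\theta_p-\theta_{(p-1)M}\|_{L_2}\le\alpha_{p-3}+\gamma(2M).
$$

Lemma 1 gives $\alpha_p\le\varepsilon\alpha_{p-3}+C\Xi$, and therefore

$$
\alpha_p\le\varepsilon^{\lceil p/3\rceil}\|\theta_0\|_{L_2}+2C\Xi. \tag{14}
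$$

If $k\in W_t$ and $k\ge3M$, then $W_{t-2}$ lies in an epoch $p\ge\lfloor k/M\rfloor-2\ge1$. Thus $\lceil p/3\rceil\ge\lfloor k/(3M)\rfloor$. The error at time $k$ is at most $\alpha_p+\gamma(3N)$, which proves (12).

(ii) Here $\Xi\le2\sqrt{s/\lambda}\,\Gamma$, and the parameter is constant from the start of $W_{t-2}$ onward. Lemma 1 bounds the error by $\varepsilon(\alpha_{p-3}+2\Gamma)$. Apply (14) if $p>3$, and the definition of $\alpha_{p-3}$ otherwise.

(iii) At most four runs are held at any time. Each has $\tilde O(\eta^{-3})$ trials, and each trial has $R+1$ counters for each of $O(qJM/N)$ blocks. Reconstruction uses $O(K^2+D_1)$ further numbers, since supports and coordinates can be scanned one at a time. This gives (13). Only $O(qJ)$ blocks per trial are completed in a window, which gives the link load.

The counters cost $\tilde O((q+s)\eta^{-3})$ operations per sample. The frequency $\hat\omega$ is found once per trial and input block, in $O(PR)$ operations. An entry of $\tilde G$ or $\tilde b$ then costs $\tilde O(\eta^{-4})$ operations. Per window, the greedy rule evaluates $O(qmK^2)$ entries and spends $O(K^4)$ operations on linear systems. Dividing by $N$ completes the proof. ∎

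**Remark 2.** Put $\mu=1/N$, and suppose that the parameter increments are weakly dependent in the sense that $\gamma(T)\le\gamma_0\sqrt T$. The first two terms of $\Xi$ then contain the familiar orders $\sqrt\mu$ and $\gamma_0/\sqrt\mu$, as in Theorem 2 of Xie and Guo (2020). The cost of compression in that theorem is proportional to $\sup_k\|\theta_k\|$. Here it is $\varepsilon(\sigma+\gamma(M))$. In particular, unbounded random walks of the active taps are covered, and a constant parameter is recovered exponentially fast from noise-free data.

We next show that the dependence on $m$ and $N$ in (13) is optimal. Let $n=q=1$ and $v=w=0$. Consider all deterministic inputs in $[-1,1]$ whose windows are all $(2s,1/2)$-exciting, and all parameters that jump from $0$ to an $s$-sparse unit vector at some time $T\ge3M$. We say that a filter *has lag $3N$* if $\|\hat\theta_k-\theta_k\|_{L_2}\le1/2$ for all these signals and all $k\ge T+3N$.

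**Theorem 2.** *Let $N\ge Cs^2\log m$. Every randomized filter with $\beta$ bits and lag $3N$ satisfies*

$$
\beta\ge\frac16\Big\lfloor\frac{m-1}{3N}\Big\rfloor .
$$

*Conversely, there is an integer $J=O(s^{3/2})$ such that, whenever $N$ is a multiple of $J$, some randomized filter with $(1+m/N)(s\log(mN))^{O(1)}$ bits has lag $3N$.*

**Proof.** The converse follows from Theorem 1(ii), Theorem 1(iii) and Lemma A.2, with $K=2s$, $\lambda=1/2$ and $\varepsilon$ a small multiple of $s^{-1/2}$.

For the lower bound we may assume $3N<m$. We reduce from the index problem of one-way communication (Kremer, Nisan, & Ron, 1999).

Take a random $\pm1$ sequence $u^0$ of period $2(m+N)$. For $1\le j<m$ and an interval $I$ of length at most $N$, the products $u^0_ku^0_{k-j}$, $k\in I$, are independent signs. Their sum exceeds $N/(12s)$ in absolute value with probability at most $2\exp(-N/(288s^2))$. Up to periodicity, there are at most $4m^3$ pairs $(j,I)$. We can therefore fix $u^0$ so that none of these sums exceeds $N/(12s)$.

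Let $T=3M$ and $Q=\lfloor(m-1)/(3N)\rfloor$. Put $I_a=[T-3aN,\,T-3(a-1)N)$ for $1\le a\le Q$. For $\zeta\in\{\pm1\}^Q$, obtain $u^\zeta$ by multiplying $u^0$ by $\zeta_a$ on each $I_a$. An off-diagonal entry of $NG_t$ splits into at most three of the preceding sums, up to signs. The off-diagonal entries of $G_t$ are thus at most $1/(4s)$ in absolute value, while its diagonal entries equal $1$. By the Gershgorin theorem, all windows of $u^\zeta$ are $(2s,1/2)$-exciting.

Let $\zeta$ be uniform, and let $X$ be the state at time $T$ under the input $u^\zeta$ and zero outputs. Suppose that the parameter now jumps to $\zeta_a\mathbf e_{3aN}$. During $[T,T+3N)$ the data are $u_k=u_k^0$ and $y_k=u^0_{k-3aN}$, which do not depend on $\zeta$. Hence $\hat\theta_{T+3N}$ can be computed from $X$, $a$ and the random string. By the Chebyshev inequality, its entry at lag $3aN$ has sign $\zeta_a$ with probability at least $3/4$.

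Let $I(\cdot\,;\cdot)$ denote mutual information given the random string, and let $H_2$ be the binary entropy. The independence of the $\zeta_a$ and the Fano inequality give

$$
\beta\ge I(\zeta;X)\ge\sum_aI(\zeta_a;X)\ge Q\big(1-H_2(1/4)\big)\ge Q/6 . \qquad ∎
$$

Without randomization, a longer lag does not help.

**Theorem 3.** *Let $n=q=1$ and $\ell=m-1\ge8K^2\log(4\ell)$. For every deterministic filter with $\beta$ bits, there are a constant parameter $\theta\in\{\pm\mathbf e_\ell\}$, an input with values in $\{0,\pm1\}$, and a disturbance $w$ with the following properties, where $v=0$. For every $N\ge4m$, all windows are $(K,1/12)$-exciting and*

$$
\bar w\le\Big(\frac{2(\beta+1)}{\ell}\Big)^{1/4},\qquad\text{but}\qquad\limsup_{k\to\infty}\|\hat\theta_k-\theta\|\ge1 .
$$

*In particular, a guarantee $\limsup_k\|\hat\theta_k-\theta\|\le C_0\bar w$ for all such inputs requires $\beta+1\ge\ell/(2C_0^4)$.*

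**Proof.** Call $f\in\{\pm1\}^\ell$ *good* if $|\sum_kf_kf_{k-j}|\le\ell/(2K)$ for all $j\ge1$. By the Hoeffding inequality, at least half of all words are good.

We use inputs that vanish before time $0$ and consist of periods of length $2\ell$. Each period is a good word followed by $\ell$ zeros. By the Gershgorin theorem, each period contributes at least $\ell\|x\|^2/2$ to $\sum_k(\varphi_k^Tx)^2$ for $K$-sparse $x$. A window contains at least $N/(6\ell)$ whole periods, so it is $(K,1/12)$-exciting.

We construct two experiments, with parameters $\mathbf e_\ell$ and $-\mathbf e_\ell$, one period at a time. Suppose that their states agree at the start of a period. During its first half, both outputs are zero. Some set $\mathcal A$ of good words, of uniform measure at least $2^{-\beta-1}$, leads to a single state.

By the bounded differences inequality (McDiarmid, 1989), two subsets of $\{\pm1\}^\ell$ of measure at least $a$ lie within Hamming distance $\sqrt{2\ell\log(1/a)}$. Apply this to $\mathcal A$ and $-\mathcal A$. We obtain $f,f'\in\mathcal A$ such that $(f+f')/2$ has at most $\sqrt{2\ell(\beta+1)}$ nonzero entries.

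Feed $f$ in the first experiment and $f'$ in the second. During the second half of the period, let both outputs be $(f-f')/2$. The required disturbances are $-(f+f')/2$ and $(f+f')/2$, respectively. The states agree at the end of the period, so the construction continues.

A window meets at most $N/\ell$ periods, which gives the bound on $\bar w$. The two estimates agree infinitely often, while the parameters are at distance $2$. One of the experiments therefore has error at least $1$ infinitely often. ∎

For fixed $K$ and $N$ of order $m$, Theorem 1 and Lemma A.2 give a randomized filter with $(\log m)^{O(1)}$ bits and limiting $L_2$ error at most $C\bar w+1/m$ on the same class of signals.

It remains to examine Assumption 1. It follows from a conditional excitation condition of the type introduced by Guo (1994), restricted to sparse directions. For deterministic inputs, excitation of order $2s$ is also necessary.

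**Proposition 1.** *(i) Suppose that for some integer $H\ge1$ and some $\lambda_0>0$,*

$$
\mathbb E\Big[\frac1{nH}\sum_i\sum_{j=k+1}^{k+H}((\varphi_j^i)^Tx)^2\,\Big|\,\mathcal F_k\Big]\ge\lambda_0\|x\|^2
$$

*for all $k$ and all $K$-sparse $x$. Then Assumption 1 holds with $\lambda=\lambda_0/32$ whenever $N\ge CHK^2\lambda_0^{-1}\log(qm/\eta)$.*

*(ii) Let the inputs be deterministic. Suppose that some causal estimator, with any memory, satisfies*

$$
\mathbb E\|\hat\theta_k-\theta_k\|\le C_0\Big(\sup_{i,j}|w_j^i|+\sup_j\|\theta_{j+1}-\theta_j\|\Big),\qquad k\ge k_0,
$$

*for all deterministic disturbances and $s$-sparse trajectories with $\theta_0=0$ and $v=0$. Then there is $\lambda>0$ such that, for all large $N$, every window starting after $k_0$ is $(2s,\lambda)$-exciting.*

**Proof.** (i) Take $Q=\lfloor N/H\rfloor$ consecutive intervals of length $H$ in the window. For a unit $K$-sparse $x$, let $X_a(x)\in[0,K]$ be the average of $((\varphi_j^i)^Tx)^2$ over the sensors and the $a$th interval. The conditional expectation of $\exp(-X_a/K)$ given the past is at most $\exp(-\lambda_0/(2K))$. Hence the mean $\bar X(x)$ is below $\lambda_0/4$ with conditional probability at most $\exp(-Q\lambda_0/(4K))$.

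On each support, $\bar X^{1/2}$ is a seminorm bounded by $\sqrt K\|x\|$. Take a net of radius $\frac14\sqrt{\lambda_0/K}$ on the unit sphere of each support. These nets have at most $(12qm\sqrt{K/\lambda_0})^K$ points in total. A union bound shows that, with conditional probability at least $1-\eta^4$, we have $\bar X(x)\ge\lambda_0/16$ for all unit $K$-sparse $x$. The intervals cover at least half of the window, which proves (i).

(ii) Fix an integer $H>3C_0$. Suppose that a unit $2s$-sparse $x$ satisfies $|(\varphi_j^i)^Tx|\le1/H$ for all $i$ and all $j\in(k,k+H]$, where $k\ge k_0$. Write $x=x'-x''$, where $x'$ and $x''$ are $s$-sparse with disjoint supports.

Let the parameter be zero up to time $k$, move linearly to $x'$ in one experiment and to $x''$ in another, and stay constant from time $k+H$. A disturbance bounded by $1/H$ in the second experiment makes the data agree up to time $k+H$. The two expected errors at that time add up to at least $1$ and at most $3C_0/H$, a contradiction. The claim follows for $N\ge H$, with $\lambda=1/(2nH^3)$. ∎

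## 4. Examples

**Example 1** (*Singular information matrices*). Let $q=1$ and $u_k^i=\cos(\omega_ik)$. The $(j,j')$ entry of $G_t$ differs from $\frac1{2n}\sum_i\cos(\omega_i(j-j'))$ by at most $1/(2N\min_i|\sin\omega_i|)$.

Choose the frequencies independently and uniformly in $(0,\pi)$, with $n\ge CK^2\log m$ and $N\ge CKn$. By the Hoeffding and Gershgorin bounds, most choices make all windows $(K,1/4)$-exciting. For any such choice Theorem 1 applies, and the filter need not know the frequencies.

All regressors lie in a fixed subspace of dimension at most $2n$. The cooperative information condition of Xie and Guo (2018) therefore fails as soon as $m>2n$.

**Example 2** (*Lag much shorter than the channel*). Let $n=q=1$, and let the inputs be random signs, each independent of the past. The same two bounds give Assumption 1 with $\lambda=1/2$ when $N\ge CK^2\log(m/\eta)$.

Fix $s$ and $\varepsilon$, use the greedy rule, and take $N$ of order $m^a$ with $0<a\le1$. The filter follows a jump within $O(m^a)$ samples. Its memory and its average work per sample are $m^{1-a}$ up to logarithmic factors. By Theorem 2, this exponent of the memory is optimal over exciting inputs.

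## 5. Concluding remarks

For fixed sparsity and excitation level, the memory needed to track a system of length $m$ with a lag of order $N$ is $1+m/N$, up to logarithmic factors, in the range covered by Theorem 2. The upper bound holds over a network under excitation of the sparse directions only. If disturbances must be tolerated, randomization is necessary for any sublinear memory.

The filter tracks the parameter and does not reproduce the output. Reproducing $y_k=u_{k-m+1}$ for binary inputs takes $m-1$ bits even when the parameter is known. The power of $K/(\varepsilon\lambda)$ and the logarithmic factors in (13) have not been optimized, so the savings are asymptotic in $m$. Three questions are left open: the optimal dependence on $s$ and $\lambda$, whether the term $\varepsilon(\sigma+\gamma(M))$ can be removed at the same memory, and whether Assumption 3 can be relaxed when $N<m$.

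## Appendix. The correlation sketch and the word length

**Lemma A.1.** *Let $f,g\in\mathbb R^B$ be fixed, with $\|f\|^2\le B$, and let $|j|<B$. Then $Z=Z_{f,g}(j)$ satisfies*

$$
|\mathbb EZ-C_{f,g}(j)|\le C\eta\sqrt B\|g\|,\qquad \mathbb EZ^2\le\frac{96L^3}{\eta}B\|g\|^2,\qquad |Z|\le4e^L\sqrt B\|g\| .
$$

**Proof.** Put $a_\omega=|\hat f(\omega)|^2/\tau^2$, so that $\sum_\omega a_\omega\le\rho$. Given $h$, the size of $\mathcal B$ has mean $hP$ and is less than $hP+1$. Affine maps act transitively on ordered pairs of distinct elements of $\mathbb Z_P$. Hence

$$
\mathbb P\{\omega\in\mathcal B\mid h\}=h,\qquad \mathbb P\{\omega'\in\mathcal B\mid h,\ \omega\in\mathcal B\}\le2h\quad(\omega'\ne\omega). \tag{15}
$$

*Step 1: the size of $Z$.* Averaging over $\kappa_0$ alone turns $|F_0(g)|^2$ into $\sum_{\omega\in\mathcal B}|\hat g(\omega)|^2$. Since $|\Psi|\le4$, (15) gives $\mathbb EZ^2\le16L^2\tau^2\|g\|^2$. This is the second claim, because $1/\rho\le6L/\eta$. The third follows from $|F_0(g)|\le\sqrt P\|g\|$, $h\ge h_0$ and $\rho L\le1$.

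*Step 2: false acceptance.* Call $\omega$ *heavy* if $a_\omega\ge h/4$, and *light* otherwise. Let $\mathcal E$ be the event that some light frequency is accepted. We show that, for every $\omega$,

$$
\mathbb P\{\mathcal E\mid h\}\le C\rho^2,\qquad \mathbb P\{\mathcal E\mid h,\ \omega\in\mathcal B\}\le C\rho. \tag{16}
$$

Let $\omega_*$ maximize $a_\omega$ on $\mathcal B$, and let $S$ be the sum of $a_\omega$ over $\mathcal B\setminus\{\omega_*\}$. Put $S=0$ if $\mathcal B$ is empty. Then $S^2$ is at most the sum of $a_\omega a_{\omega'}$ over ordered pairs of distinct elements of $\mathcal B$. Also, $S\le\sum_{\omega'\in\mathcal B\setminus\{\omega\}}a_{\omega'}$ for every $\omega\in\mathcal B$. By (15) and the Markov inequality,

$$
\mathbb P\{S>h/32\mid h\}\le2048\rho^2,\qquad \mathbb P\{S>h/32\mid h,\ \omega\in\mathcal B\}\le64\rho .
$$

Now fix $h$ and $\mathcal B$ with $S\le h/32$. Fix a light $\omega\in\mathcal B$ and a value of $\kappa_1$ with $|Y_1(\omega)|\ge1$. The tests for $l=2,\dots,R$ are then independent. Passing test $l$ implies

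$$
\mathrm{Re}\big(Y_l\overline{Y_1}\big)/|Y_1|\ge3/4. \tag{17}
$$

If $\omega=\omega_*$, then $\mathbb E|Y_l|^2\le1/4+1/32$, so (17) has probability at most $1/2$.

If $\omega\ne\omega_*$, the contribution of $\omega_*$ to $Y_l$ carries the factor $e_P(\kappa_l(\omega_*-\omega))$, which is uniform on the $P$th roots of unity. Its component along $Y_1$ is nonpositive with probability at least $1/3$. The remainder of $Y_l$ has second moment $S/h\le1/32$, so its modulus reaches $3/4$ with probability at most $1/18$. Thus (17) has probability at most $2/3+1/18<3/4$.

A union bound over $\omega$ gives $P(3/4)^{R-1}\le\rho^3$. This proves (16).

*Step 3: the bias.* Acceptance does not depend on $\kappa_0$, and averaging over $\kappa_0$ turns $Y_0(\omega)$ into $\hat g(\omega)/(\tau\sqrt h)$. By (15) and the density of $h$,

$$
\mathbb EZ=\tau\,\mathrm{Re}\sum_\omega\hat g(\omega)e_P(\omega j)\int_{h_0}^1\Phi_\omega(h)\frac{dh}{\sqrt h},
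$$

where

$$
\Phi_\omega(h)=\mathbb E\big[1_{\{\hat\omega=\omega\}}\Psi(Y_1(\omega))\mid h,\ \omega\in\mathcal B\big].
$$

Put $y_\omega(h)=\hat f(\omega)/(\tau\sqrt h)$. If $\hat f(\omega)\ne0$, then

$$
\tau\int_0^1\Psi(y_\omega(h))\frac{dh}{\sqrt h}=\frac{\tau^2}{\hat f(\omega)}\int_0^{a_\omega}4\Big(1-\frac h{a_\omega}\Big)^3dh=\overline{\hat f(\omega)} .
$$

The two outer expressions also agree when $\hat f(\omega)=0$. By (3), it remains to bound the effect of replacing $\Phi_\omega$ by $\Psi(y_\omega)$ and $h_0$ by $0$. There are three contributions.

(a) The range $h<h_0$ contributes at most

$$
8\tau\sqrt{h_0}\sum_\omega|\hat g(\omega)|\le8\rho\sqrt B\|g\|.
$$

(b) If $\omega$ is light, then $\Psi(y_\omega)=0$. By the Cauchy–Schwarz inequality, (15) and (16), the light frequencies contribute at most

$$
4L\tau\,\mathbb E\Big[1_{\mathcal E}\frac{|\hat g(\hat\omega)|}{\sqrt h}\Big]\le4L\tau\,\mathbb P\{\mathcal E\}^{1/2}\Big(\mathbb E\Big[1_{\mathcal E}\sum_{\omega\in\mathcal B}\frac{|\hat g(\omega)|^2}{h}\Big]\Big)^{1/2}\le CL\rho\sqrt B\|g\| .
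$$

(c) Let $\omega$ be heavy, and condition on $h$ and $\omega\in\mathcal B$. For $l\ge1$, the difference $Y_l(\omega)-y_\omega$ has mean zero, and its second moment is at most $2\rho$ by (15). As a function on $\mathbb R^2$, $\Psi$ has bounded continuous second derivatives. The Taylor formula therefore gives

$$
|\mathbb E\Psi(Y_1(\omega))-\Psi(y_\omega)|\le C\rho .
$$

The indicator $1_{\{\hat\omega=\omega\}}$ changes $\Psi(Y_1(\omega))$ only if one of the following occurs:

- Some $|Y_l(\omega)-y_\omega|$ exceeds $1/8$. This has probability at most $128R\rho$.
- The event $\mathcal E$ holds. This has probability at most $C\rho$.
- The set $\mathcal B$ contains another heavy frequency. There are at most $4\rho/h$ heavy frequencies, so this has probability at most $8\rho$.

Hence $|\Phi_\omega(h)-\Psi(y_\omega(h))|\le CL\rho$. The heavy frequencies contribute at most

$$
CL\rho\,\tau\sum_\omega|\hat g(\omega)|\int_0^{4a_\omega}\frac{dh}{\sqrt h}=4CL\rho\sum_\omega|\hat f(\omega)||\hat g(\omega)|\le4CL\rho\sqrt B\|g\| .
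$$

Since $L\rho\le\eta$, the first claim follows. ∎

**Lemma A.2.** *Suppose in addition that $|y_k^i|\le Y$ and $\|\theta_k\|_\infty\le Y$ for a known $Y\ge1$. Let $\varrho\in(0,1)$. With the exhaustive rule, the filter can be run with words of $O(\log(nqmNY/(\eta\varrho)))$ bits, at the cost of adding $\varrho$ to the bounds in Theorem 1(i) and (ii).*

**Proof.** Let $\Pi$ denote bounds of the form $(nqmNY/\eta)^C$, which may change from line to line. Restrict the search to $s$-sparse vectors with entries in $\varrho_0\mathbb Z\cap[-Y,Y]$. All stored numbers are then bounded by $\Pi$. Round $h$, $U$, the data and all arithmetic to accuracy $\varrho_0$. We compare each run with the exact run that has the same reference.

Rounding changes the size of $\mathcal B$ with probability at most $\Pi\varrho_0$. For each of the $P+1$ possible sizes, the acceptance tests compare quantities that do not depend on $h$ with $\tau\sqrt h$ or $\tau\sqrt h/4$. The density of $h$ is at most $1/h_0$, and a run contains at most $\Pi$ such tests. Thus, outside an event of probability $\Pi\varrho_0$, all sets $\mathcal B$ and all acceptance decisions of the run are unchanged. On the exceptional event, the error of an estimate is at most $2\sqrt s\,Y$.

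Outside that event, $\tilde b$ and all values of $\mathcal J$ are computed within $\Pi\varrho_0$, because $\Psi$, means and medians are Lipschitz. The search therefore returns $z$ with

$$
\mathcal J(z)\le\min\{\mathcal J(0),\mathcal J(x)\}+\Pi\varrho_0 .
$$

Enlarge the threshold in Step 3 of Algorithm 2 by $\Pi\sqrt{\varrho_0}$. By (9), that step still leaves $z$ unchanged when $\mathcal S$ holds and the window is exciting. The proof of Lemma 1 now gives the same bound with the extra term $\Pi\sqrt{\varrho_0}$. Taking $\varrho_0=(\varrho/\Pi)^2$, with a sufficiently large $\Pi$, completes the proof. ∎

## References

Andoni, A., Goldberger, A., McGregor, A., & Porat, E. (2013). Homomorphic fingerprints under misalignments: Sketching edit and shift distances. In *Proc. ACM STOC*.

Andoni, A., Hassanieh, H., Indyk, P., & Katabi, D. (2013). Shift finding in sub-linear time. In *Proc. ACM-SIAM SODA*.

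Andoni, A., Krauthgamer, R., & Onak, K. (2011). Streaming algorithms via precision sampling. In *Proc. IEEE FOCS*.

Chen, Y., Gu, Y., & Hero, A. O. (2009). Sparse LMS for system identification. In *Proc. IEEE ICASSP* (pp. 3125–3128).

Crouch, M. S., & McGregor, A. (2011). Periodicity and cyclic shifts via linear sketches. In *Proc. APPROX-RANDOM* (pp. 158–170).

Gan, D., Chen, S., & Wang, Y. (2026). Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters. arXiv:2610.39229.

Gilbert, A. C., Guha, S., Indyk, P., Muthukrishnan, S., & Strauss, M. (2002). Near-optimal sparse Fourier representations via sampling. In *Proc. ACM STOC*.

Guo, L. (1994). Stability of recursive stochastic tracking algorithms. *SIAM Journal on Control and Optimization*, 32(5), 1195–1225.

Hosseini, S. H., & Shayesteh, M. G. (2012). Compressed sensing for denoising in adaptive system identification. In *Proc. 20th Iranian Conference on Electrical Engineering* (pp. 1238–1242).

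Kremer, I., Nisan, N., & Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*, 8(1), 21–49.

Lorenzo, P. D., & Sayed, A. H. (2013). Sparse distributed learning based on diffusion adaptation. *IEEE Transactions on Signal Processing*, 61(6), 1419–1433.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* (pp. 148–188). Cambridge University Press.

Sayed, A. H. (2014). Adaptive networks. *Proceedings of the IEEE*, 102(4), 460–497.

Sayin, M. O., & Kozat, S. S. (2014). Compressive diffusion strategies over distributed networks for reduced communication load. *IEEE Transactions on Signal Processing*, 62(20), 5308–5323.

Shalev-Shwartz, S., Srebro, N., & Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2807–2832.

Steinhardt, J., & Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. In *Proc. COLT*.

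Xie, S. Y., & Guo, L. (2018). Analysis of NLMS-based consensus adaptive filters under a general information condition. *SIAM Journal on Control and Optimization*, 56(5), 3404–3431.

Xie, S. Y., & Guo, L. (2020). Analysis of compressed distributed adaptive filters. *Automatica*, 112, 108707.

Xu, S., de Lamare, R. C., & Poor, H. V. (2015). Distributed compressed estimation based on compressive sensing. *IEEE Signal Processing Letters*, 22(9), 1311–1315.

Zachariah, A. (2020). Efficiently estimating a sparse delay-Doppler channel. arXiv:2011.10849.
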